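\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{propos}[thm]{Proposition}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\FB}{\mathcal{F}_B}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\nb}{\mathcal{N}(i)}
\newcommand{\lmax}{\lambda_{\max}}

\title{On the Convexity of the Bethe Free Energy under Frustration:\\ A Sharp Spectral Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe free energy of a binary pairwise model has a unique stationary point, for every external field, if it is convex on the Bethe box. The known temperature bounds for this property ignore the signs of the couplings. On graphs of degree $d$ with unit couplings they therefore end at an inverse temperature of order $1/d$. We prove a criterion that depends on the largest eigenvalue of a signed coupling matrix and on the squared couplings at each node. For frustrated models it reaches the order $1/\sqrt d$. It locates the loss of convexity up to a universal factor for every sign pattern on every regular graph, and its dependence on both parameters is optimal, constants included. A semidefinite extension contains all sign-blind criteria. For arbitrary couplings on $N$ nodes, we show that approximating the convexity threshold within a factor $N^{1/5}$ is NP-hard. We also confirm one conjecture of Leisenberger, Knoll, and Pernkopf in a precise form and refute the other.
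\end{abstract}

\section{Introduction}\label{sec:intro}

Systems of interacting spins on a graph serve as models in physics, coding theory, and machine learning. Their partition function and marginals can rarely be computed exactly. Variational inference estimates them by minimizing a tractable free energy, and the one that goes back to \citet{bethe} is a standard choice. Its stationary points are the fixed points of loopy belief propagation (LBP) \citep{yfw}.

The Bethe free energy may have many local minima, so one would like to know when it is convex. \citet{lkp} study convexity on the \emph{Bethe box}, a submanifold that contains all stationary points. They prove two sufficient conditions and report experiments in which the approximation is mostly accurate while convexity is certified. The strongest general condition that we know of is due to \citet{wf11}. All three conditions depend only on the absolute values of the couplings, so they treat a spin glass as if it were a ferromagnet. On a $d$-regular graph with couplings $\pm1$, no such condition can hold beyond the inverse temperature $\beta=\arctanh\frac1{d-1}$.

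In this work, we pass this barrier. Let $W$ be the signed matrix with entries $w_{ij}=\frac12\tanh(2\beta J_{ij})$, and let $\kappa=\max_i\sum_j w_{ij}^2/(1-2|w_{ij}|)$. Our first and main result (Sec.~\ref{sec:spectral}) is that the Bethe free energy is convex on the Bethe box whenever
\begin{equation}\label{eq:main}
\lmax(W)\le g(\kappa):=
\begin{cases}
1, & \kappa\le\kappa_0:=1+\sqrt3/2,\\
2\sqrt{3\kappa}-2\kappa, & \kappa>\kappa_0 .
\end{cases}
\end{equation}
For random signs on locally tree-like $d$-regular graphs, this gives convexity up to $\beta\approx1/(2\sqrt d)$. For the antiferromagnet on a complete graph it gives $\beta\approx\sqrt{3/d}$, which is asymptotically the true threshold.

Our second result (Sec.~\ref{sec:combined}) embeds \eqref{eq:main} in a semidefinite criterion. This criterion holds whenever one of the three earlier conditions does.

We then ask how much room is left (Sec.~\ref{sec:discussion}). Every point of the boundary curve in \eqref{eq:main} is asymptotically attained. A converse shows that the criterion loses only a constant factor on regular models, and a hardness result rules out such a guarantee for all models unless $\mathrm P=\mathrm{NP}$. We also decide the two conjectures of \citet{lkp}: frustration strictly delays the loss of convexity, but a unique minimum at zero field does not imply convexity.

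Sec.~\ref{sec:background} introduces the model and reviews earlier work. Sec.~\ref{sec:theory} develops the theory, Sec.~\ref{sec:examples} applies it to standard models, and Sec.~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background}\label{sec:background}

We fix our conventions (Sec.~\ref{sec:prelim}), define the model (Sec.~\ref{sec:model}) and its Bethe free energy (Sec.~\ref{sec:bethe}), and describe what is known (Sec.~\ref{sec:related}).

\subsection{Mathematical Preliminaries}\label{sec:prelim}

For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. We write $\lmax(A)$ for the largest eigenvalue and $\|\cdot\|$ for the Euclidean and operator norms. The operator norm of a symmetric matrix is at most its largest absolute row sum. A smooth function on an open convex set is convex exactly if its Hessian is positive semidefinite everywhere. By the Perron--Frobenius theorem, an irreducible symmetric matrix with nonpositive off-diagonal entries has a strictly positive eigenvector for its smallest eigenvalue.

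\subsection{Model Specification}\label{sec:model}

Consider a simple graph with $N$ nodes, edge set $\E$, neighborhoods $\nb$, and degrees $d_i$. At inverse temperature $\beta>0$, a configuration $x\in\{\pm1\}^N$ has probability proportional to
\[
\exp\Big(\beta\sum_{(i,j)\in\E}J_{ij}x_ix_j+\beta\sum_i\theta_ix_i\Big).
\]
The couplings form a symmetric matrix $J$ whose entries are nonzero exactly on the edges. The matrix of their absolute values, $|J|$, defines the \emph{associated ferromagnet}. A condition is \emph{sign-blind} if it depends only on $\beta$ and $|J|$.

Exchanging the two states of some spins replaces $J_{ij}$ by $\varepsilon_i\varepsilon_jJ_{ij}$ with $\varepsilon\in\{\pm1\}^N$. We call this a \emph{spin flip}. A model is \emph{frustrated} if the product of the couplings along some cycle is negative. Equivalently, no spin flip turns $J$ into $|J|$.

For each edge we put
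\[
t_{ij}=\tanh(\beta J_{ij}),\qquad
w_{ij}=\tfrac12\tanh(2\beta J_{ij})=\frac{t_{ij}}{1+t_{ij}^2},\qquad
k_{ij}=\frac{w_{ij}^2}{1-2|w_{ij}|}.
\]
For weak couplings, $w_{ij}\approx\beta J_{ij}$ and $k_{ij}\approx\beta^2J_{ij}^2$. Let $W=(w_{ij})$, with zeros off the edges, and
\[
\ell=\lmax(W),\qquad \kappa=\max_i\sum_{j\in\nb}k_{ij},\qquad
\bar\kappa=\frac1N\sum_i\sum_{j\in\nb}w_{ij}^2 .
\]
Since $W$ has trace zero, $\ell\ge0$.

\subsection{Bethe Approximation and Bethe Box}\label{sec:bethe}

The Bethe free energy $\FB$ is a function of locally consistent node and edge beliefs. We describe the belief at node $i$ by its mean $m_i\in(-1,1)$, and denote its variance by $v_i=1-m_i^2$ and its negative entropy by $\phi(m_i)$. For an edge, let
\begin{equation}\label{eq:Phi}
\Phi_{ij}(m_i,m_j)=\min_p\sum_{x_i,x_j}p(x_i,x_j)\big(\log p(x_i,x_j)-\beta J_{ij}x_ix_j\big),
\end{equation}
where $p$ runs over the distributions with means $m_i,m_j$. The minimizer is unique \citep{wt}. The Bethe box $\BB$ consists of the beliefs whose edge components are these minimizers. We identify it with $(-1,1)^N$; the coordinates of \citet{lkp} are $q_i=(1+m_i)/2$. On $\BB$,
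\begin{equation}\label{eq:F}
F(m):=\beta\FB=\sum_i\big(\phi(m_i)-\beta\theta_im_i\big)
+\sum_{(i,j)\in\E}\big(\Phi_{ij}(m_i,m_j)-\phi(m_i)-\phi(m_j)\big).
\end{equation}
From now on, ``$\FB$ is convex'' means that $F$ is convex on $\BB$. The fields enter linearly and do not affect this property. The \emph{convexity threshold} is
\[
\beta_c(J)=\sup\{\beta:\ \FB\text{ is convex at every inverse temperature in }(0,\beta]\}.
\]

\subsection{Related Work}\label{sec:related}

\citet{lkp} obtain one condition from diagonal dominance of the Hessian. They obtain a second by splitting the Hessian into one $2\times2$ block per edge, in the spirit of the entropy allocations of \citet{heskes}. Their inequality can be written as\footnote{It is stated there for edges with $d_i,d_j>2$, but it must be imposed on all edges. The homogeneous ferromagnet on $K_{2,3}$ has no edge of that kind, yet \eqref{eq:Q} gives $Q(0;\mathbf 1)=5-12t/(1+t)<0$ for $t>5/7$.}
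\begin{equation}\label{eq:lkp}
(d_i-1)(d_j-1)\,t_{ij}^2<1\qquad\text{for }(i,j)\in\E .
\end{equation}
They leave open how to optimize the splitting. We keep their idea of working edge by edge, but first remove one global quadratic form that carries the signs.

\citet{wf09} relate the Bethe Hessian to the graph zeta function. From this relation, \citet[Sec.~5.2]{wf11} derive convexity on $\BB$ when the non-backtracking matrix with weights $|t_{ij}|$ has spectral radius below one. The same condition guarantees convergence of LBP \citep{mk07}. Signs do enter the analysis of the Hessian at the single point $m=0$ \citep{mk05}. They also enter the classification by \citet{w11} of the special signed graphs on which LBP has a unique fixed point for all coupling strengths. Neither gives a temperature range of convexity for general frustrated models.

Spectral conditions on signed couplings are well established for the Boltzmann distribution itself, and they motivated our criterion. A bound on the spectral width of $\beta J$ yields functional inequalities \citep{bb,ekz}; see \citet{mr} for the free energy. For the Sherrington--Kirkpatrick model, the weak-coupling limit of $\FB$ is the Thouless--Anderson--Palmer free energy, whose Hessian was studied by \citet{plefka} and \citet{gss}. The latter show that its definiteness fails already at some $\beta<1$.

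\section{Convexity under Frustration: Theory}\label{sec:theory}

We first write the Hessian in a convenient form (Sec.~\ref{sec:properties}). We then derive the two criteria (Secs.~\ref{sec:spectral} and~\ref{sec:combined}) and discuss their optimality (Sec.~\ref{sec:discussion}).

\subsection{Properties of the Bethe Hessian}\label{sec:properties}

Let $c_{ij}\in(-1,1)$ be the correlation coefficient of the two spins under the minimizer in \eqref{eq:Phi}. It is a function of $m_i$ and $m_j$. Define
\begin{equation}\label{eq:Q}
Q_c(z,z')=\frac{c^2(z^2+z'^2)-2czz'}{1-c^2},\qquad
Q(m;z)=\sum_iz_i^2+\sum_{(i,j)\in\E}Q_{c_{ij}}(z_i,z_j).
\end{equation}
The next lemma collects basic facts. Part (a) and the bound $|c_{ij}|\le|t_{ij}|$ go back to \citet{wf09,wf11}; see also \citet[Sec.~2]{w26}. Appendix~\ref{app:A} contains a proof for completeness.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
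\item[(a)] If $u_i=\sqrt{v_i}\,z_i$ for all $i$, then $u^T\nabla^2F(m)\,u=Q(m;z)$.
\item[(b)] Fix an edge, drop its indices, and put $S=\sqrt{v_iv_j}$ and $M=m_im_j$. Then $S+|M|\le1$ and
\begin{equation}\label{eq:relation}
c=w\big(S(1+c^2)+2cM\big).
\end{equation}
Moreover $0<c/t\le1$, and $c=t$ if $m_i=m_j=0$.
\item[(c)] Convexity of $\FB$ is preserved by spin flips and by passing to induced subgraphs.
\item[(d)] $F$ attains its minimum in $\BB$. If $\FB$ is convex, then $F$ has no other stationary point.
\end{enumerate}
\end{lemma}

Three questions guide the rest of this section:
\begin{enumerate}
\item[(i)] Can cancellations between the signs be used at all points of $\BB$ at once?
\item[(ii)] Can this be done without giving up the strength of the sign-blind criteria?
\item[(iii)] How close is the result to the true threshold?
\end{enumerate}

\subsection{Sign-Specific Convexity Criterion: Largest Eigenvalue of the Couplings}\label{sec:spectral}

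This subsection answers question (i) in Theorem~\ref{thm:main}. Its proofs are in Appendix~\ref{app:B}.

The difficulty is that $c_{ij}$ depends on $m$ in a different way on each edge, and general edgewise changes of a matrix destroy its spectral cancellations. By \eqref{eq:relation}, however, $c_{ij}$ equals $\sqrt{v_i}\,w_{ij}\sqrt{v_j}$ to first order. This is a diagonal scaling of $W$, which keeps the cancellations. The following inequality bounds the remainder for all beliefs and all coupling strengths. Put $b_0=4-2\sqrt3=1/\kappa_0$.

\begin{lemma}\label{lem:edge}
Let $0\le b\le b_0$, $a=(2+b)^2/12$, and $h(v)=a-bv$. Then $h\ge0$ on $[0,1]$. For every edge, every $m\in\BB$, and all real $z_i,z_j$,
\begin{equation}\label{eq:edge}
Q_{c_{ij}}(z_i,z_j)\ \ge\ -2w_{ij}\sqrt{v_iv_j}\,z_iz_j-k_{ij}\big(h(v_i)z_i^2+h(v_j)z_j^2\big).
\end{equation}
\end{lemma}

When we sum over the edges, the first terms on the right form a quadratic form in $W$. The second terms are of second order in the couplings and can be charged to the nodes. Choosing $b$ according to $\kappa$ gives our main theorem.

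\begin{thm}\label{thm:main}
Let $g$ be as in \eqref{eq:main}. If $\kappa\le3$, then
\[
\nabla^2F(m)\ \succeq\ g(\kappa)I-W\qquad\text{for all }m\in\BB .
\]
Consequently, every model with $\ell\le g(\kappa)$ has a convex Bethe free energy and, for every choice of fields, a unique LBP fixed point. In particular, this holds if
\[
\ell\le1\qquad\text{and}\qquad\kappa\le1+\sqrt3/2 .
\]
\end{thm}

The theorem makes no assumption on degrees, girth, or randomness, and it does not involve the smallest eigenvalue of $W$. Checking it takes one eigenvalue computation. If $\ell<g(\kappa)$, then $F$ is strongly convex with modulus $g(\kappa)-\ell$.

\subsection{Combined Convexity Criterion: Semidefinite Decomposition of the Hessian}\label{sec:combined}

Theorem~\ref{thm:main} is wasteful on strong edges in tree-like parts of the graph, where sign-blind criteria do well. To answer question (ii), we apply Lemma~\ref{lem:edge} only to a fraction $\vartheta_{ij}$ of each edge. The rest of the edge receives shares $p_{ij}$ and $p_{ji}$ of the node terms $z_i^2$ and $z_j^2$. The proofs are in Appendix~\ref{app:C}.

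\begin{lemma}\label{lem:shares}\leavevmode
\begin{enumerate}
\item[(a)] Let $\omega,p,p'\ge0$. If the form $\omega Q_c(z,z')+pz^2+p'z'^2$ is positive semidefinite for $c=t$, then it is so whenever $|c|\le|t|$. If also $pp'>0$ and $|c|<|t|$, it is positive definite.
\item[(b)] Suppose that the Hessian of the associated ferromagnet is positive semidefinite at $m=0$. Then there is $y\in(0,\infty)^N$ such that the numbers
\begin{equation}\label{eq:p}
p_{ij}=\frac{|t_{ij}|}{1-t_{ij}^2}\Big(\frac{y_j}{y_i}-|t_{ij}|\Big),\qquad j\in\nb,
\end{equation}
satisfy $p_{ij}\ge0$, $\sum_{j\in\nb}p_{ij}\le1$, and
\begin{equation}\label{eq:square}
Q_{t_{ij}}(z_i,z_j)+p_{ij}z_i^2+p_{ji}z_j^2
=\frac{|t_{ij}|\,y_iy_j}{1-t_{ij}^2}\Big(\frac{z_i}{y_i}-\sgn(J_{ij})\frac{z_j}{y_j}\Big)^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{thm}\label{thm:combined}
Let $0\le b\le b_0$ and $a=(2+b)^2/12$. Then $\FB$ is convex if there are numbers $\vartheta_{ij}=\vartheta_{ji}\in[0,1]$, $p_{ij}\ge0$, and $D_i$ such that:
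\begin{enumerate}
\item[(C1)] for every edge, $(1-\vartheta_{ij})Q_{t_{ij}}(z,z')+p_{ij}z^2+p_{ji}z'^2$ is positive semidefinite;
\item[(C2)] for every node, $\sum_{j\in\nb}\vartheta_{ij}k_{ij}\le D_i$ and $aD_i+\sum_{j\in\nb}p_{ij}\le1$;
\item[(C3)] the matrix $W^\vartheta=(\vartheta_{ij}w_{ij})$ satisfies $W^\vartheta\preceq b\diag(D_1,\dots,D_N)$.
\end{enumerate}
Such numbers exist, for a suitable $b$, if $\ell\le g(\kappa)$. They also exist if any sign-blind sufficient condition for convexity holds. For an unfrustrated model, they exist if and only if $\FB$ is convex.
\end{thm}

For fixed $b$, (C1)--(C3) is a semidefinite feasibility problem of polynomial size. It contains both conditions of \citet{lkp}, the second read as in \eqref{eq:lkp}, and the condition of \citet{wf11}. The case $\vartheta=0$ is essentially a reformulation of the latter, and \eqref{eq:p} supplies an optimal sign-blind splitting. The gain over earlier work comes from $\vartheta\ne0$.

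\subsection{Theoretical Discussion}\label{sec:discussion}

We turn to question (iii); the proofs are in Appendix~\ref{app:D}. First, each of the two parameters in Theorem~\ref{thm:main} reflects a real obstruction.

\begin{thm}\label{thm:necessary}
If $\FB$ is convex, then $\ell\le1+\kappa$ and $\bar\kappa\le3$.
\end{thm}

On regular graphs with couplings of equal strength, the necessary and the sufficient condition differ only by a constant factor.

\begin{cor}\label{cor:regular}
Consider a $d$-regular graph with $d\ge3$ and arbitrary couplings $J_{ij}\in\{\pm1\}$. Put $\Lambda=\max\{\lmax(J),\,2\sqrt{d-1}\}$. Then $\FB$ is convex if $\tanh(2\beta)\le2/\Lambda$, and it is not convex if $\tanh(2\beta)>20/\Lambda$.
\end{cor}

The constants become exact when the individual couplings are weak. We call a sequence of models \emph{diffuse with parameters} $(\lambda,\sigma,\bar\sigma)$ if $\max_{ij}|J_{ij}|\to0$ and
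\[
\lmax(J)\to\lambda,\qquad \max_i\sum_jJ_{ij}^2\to\sigma^2,\qquad \frac1N\sum_{i,j}J_{ij}^2\to\bar\sigma^2,
\]
where $\lambda,\sigma,\bar\sigma\ge0$ are finite and $(\lambda,\sigma)\ne(0,0)$. Define
\[
\beta^*(\lambda,\sigma)=
\begin{cases}
1/\lambda, & \lambda\ge(\sqrt3-1)\sigma,\\[2pt]
\sqrt3/\sigma-\lambda/(2\sigma^2), & \lambda<(\sqrt3-1)\sigma .
\end{cases}
\]

\begin{thm}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] Every diffuse sequence satisfies $\liminf\beta_c\ge\beta^*(\lambda,\sigma)$.
\item[(b)] For every pair $(\lambda,\sigma)\ne(0,0)$, some diffuse sequence with $\bar\sigma=\sigma$ satisfies $\beta_c\to\beta^*(\lambda,\sigma)$.
\item[(c)] Every diffuse sequence satisfies $\limsup\beta_c\le\sqrt3/\bar\sigma$. If $\lambda>2\sigma$, it also satisfies $\limsup\beta_c\le2/(\lambda+\sqrt{\lambda^2-4\sigma^2})$.
\end{enumerate}
\end{thm}

The number $\beta^*$ solves $\beta\lambda=g(\beta^2\sigma^2)$. Part (b) thus shows that $g$ cannot be replaced by a continuous function that is larger at some point of $[0,3]$. By (a) and (c), $\beta^*$ is asymptotically within a factor $2$ of $\beta_c$ whenever $\lambda>2\sigma$, and within a factor $2\sqrt3$ whenever $\bar\sigma=\sigma$.

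These guarantees leave out very inhomogeneous models. For an efficient criterion, some such restriction is unavoidable unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
Given rational couplings on $N$ nodes with $\beta_c<\infty$, it is NP-hard to compute a number in $[N^{-1/5}\beta_c,\ \beta_c]$.
\end{thm}

Finally, \citet{lkp} conjecture that frustration favors convexity. They also conjecture that, without fields, convexity is equivalent to uniqueness of the minimum. The first conjecture is true in the following precise sense, and the second is false.

\begin{propos}\label{prop:conj}\leavevmode
\begin{enumerate}
\item[(a)] Every model satisfies $\beta_c(J)\ge\beta_c(|J|)$. If the graph is connected and $\beta_c(|J|)<\infty$, the inequality is strict if and only if the model is frustrated.
\item[(b)] On the complete graph with $N\ge5$ nodes, $J_{ij}=-1$, and $\theta=0$, the function $F$ has exactly one stationary point for every $\beta$. It is not convex for any sufficiently large $\beta$.
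\end{enumerate}
\end{propos}

\section{Convexity under Frustration: Examples}\label{sec:examples}

We now evaluate the criteria on four families of models. Table~\ref{tab} compares the results for regular graphs.

\paragraph{Spin glasses on regular graphs.}
Every $d$-regular graph has a sign pattern with $\lmax(J)\le2\sqrt{d-1}$ \citep{mss}. For such signs, Corollary~\ref{cor:regular} gives
\[
\beta_c\ge\tfrac12\arctanh\frac1{\sqrt{d-1}} .
\]
For the associated ferromagnet, $Q(0;\mathbf1)=N(1-dt/(1+t))$ is negative once $t>1/(d-1)$. Our bound therefore exceeds every sign-blind bound for all $d\ge5$, by a factor asymptotic to $\sqrt d/2$.

Random signs give the same bound up to $o(1)$ on suitable graphs. Fix $d$ and suppose that every ball of radius $r\gg(\log\log N)^2$ contains at most one cycle. Then uniformly random signs satisfy $\|J\|\le2\sqrt{d-1}+o(1)$ with high probability \citep[Theorem~1.2]{mop}.

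\paragraph{The fully frustrated grid.}
On a square grid, give all edges in one direction the coupling $+1$, and let the lines in the other direction alternate between $+1$ and $-1$. Then $J=A\otimes I+\Sigma\otimes A$, where $A$ is the adjacency matrix of a path and $\Sigma=\diag(1,-1,1,\dots)$. The two summands anticommute, so $J^2\preceq8I$. For $\tanh(2\beta)\le1/\sqrt2$ we get $\ell\le1$ and $\kappa\le1+1/\sqrt2<\kappa_0$. Hence $\beta_c\ge0.44$ for every grid size. On large grids, sign-blind criteria end at $\arctanh(1/3)+o(1)\approx0.347$.

\paragraph{The Sherrington--Kirkpatrick model.}
Independent centered Gaussian couplings of variance $1/N$ almost surely form a diffuse sequence with parameters $(2,1,1)$. Thus $\liminf\beta_c\ge1/2$, whereas sign-blind criteria require $\beta=O(N^{-1/2})$.

\paragraph{The complete antiferromagnet.}
Couplings $-1/\sqrt d$ on $d+1$ nodes form a diffuse sequence with parameters $(0,1,1)$, for which parts (a) and (c) of Theorem~\ref{thm:sharp} agree. After rescaling to couplings $-1$, we obtain $\beta_c\sim\sqrt{3/d}$. By Theorem~\ref{thm:necessary}, this is asymptotically the largest threshold of any $d$-regular model with couplings $\pm1$.

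\begin{table}[h]
\centering
\caption{Inverse temperatures up to which convexity is certified on $d$-regular graphs with couplings $\pm1$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Criterion & Signs & Bound & Large $d$\\
\midrule
Diagonal dominance & any & $\arctanh\frac1d$ & $1/d$\\[3pt]
Edge splitting; non-backtracking & any & $\arctanh\frac1{d-1}$ & $1/d$\\[3pt]
Corollary~\ref{cor:regular} & any & $\frac12\arctanh\frac2\Lambda$ & $1/\Lambda$\\[3pt]
Corollary~\ref{cor:regular} & $\lmax(J)\le2\sqrt{d-1}$ & $\frac12\arctanh\frac1{\sqrt{d-1}}$ & $1/(2\sqrt d)$\\[3pt]
Theorem~\ref{thm:main} & all $-1$, complete graph & $\ell\le g(\kappa)$ & $\sqrt{3/d}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have shown that the Bethe free energy is convex on the Bethe box under a condition on one signed eigenvalue and on the squared couplings. The condition is optimal in these two parameters. For frustrated models of degree $d$, it extends the certified range of inverse temperatures by a factor of up to about $\sqrt{3d}$, and its semidefinite extension retains all sign-blind guarantees. Our results concern convexity and uniqueness. They do not bound the error of the Bethe approximation, and they do not assert that the LBP iteration converges.

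\appendix

\section{Proofs of Sec.~\ref{sec:properties}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The minimizer in \eqref{eq:Phi} is proportional to $\exp(\beta J_{ij}x_ix_j+\eta x_i+\eta'x_j)$, and $\Phi_{ij}$ is the Legendre transform of the log-partition function of this family in $(\eta,\eta')$. Hence $\Phi_{ij}$ is real analytic, its gradient is $(\eta,\eta')$, and its Hessian is the inverse covariance matrix of the two spins. At $(u_i,u_j)$, this Hessian takes the value
\[
\frac{z_i^2+z_j^2-2cz_iz_j}{1-c^2}=Q_c(z_i,z_j)+z_i^2+z_j^2 .
\]
Since $\phi''(m_i)=1/v_i$, the claim follows from \eqref{eq:F}.

(b) The Cauchy--Schwarz inequality gives $S+|M|\le1$. The edge belief is
\[
p(x_i,x_j)=\tfrac14\big[(1+x_im_i)(1+x_jm_j)+x_ix_jcS\big].
\]
With $P=S(1+c^2)+2cM$, multiplying out gives
\[
16\,p_{++}p_{--}=S(P+2c),\qquad 16\,p_{+-}p_{-+}=S(P-2c).
\]
Both products are positive, so $P>0$. Their ratio is $e^{4\beta J_{ij}}$, so $\tanh(2\beta J_{ij})=2c/P$. This is \eqref{eq:relation}, and it shows that $c$ has the sign of $t$. From $P\le(1+c^2)(S+|M|)\le1+c^2$ we get $|c|/(1+c^2)\le|w|=|t|/(1+t^2)$. Thus $|c|\le|t|$, with equality if $S=1$ and $M=0$.

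(c) A spin flip reflects some coordinates of $\BB$. For an induced subgraph on a node set $U$, fix $m_i$ and $z_i$ for $i\in U$. For $j\notin U$, put $z_j=0$ and let $m_j\to1$. By \eqref{eq:relation}, $|c|\le2|w|S/(1-2|w|)$, so $c\to0$ on every edge that leaves $U$. Hence $Q(m;z)$ tends to the form of the subgraph.

(d) In the notation of (a), $\phi'(m_i)=\arctanh m_i=\eta+\arctanh(t_{ij}\tanh\eta')$. Therefore
\[
|\partial_iF(m)-\arctanh m_i|\le\beta|\theta_i|+\beta\sum_j|J_{ij}| .
\]
So $\partial_iF$ has the sign of $m_i$ whenever $|m_i|$ is close to $1$. It follows that the minimum is attained and that all stationary points lie in a compact subset of $\BB$. If $F$ is convex and has two stationary points, it is minimal on the segment between them. By analyticity it is then minimal on the whole chord of $\BB$ through them. This chord leaves every compact subset of $\BB$, a contradiction.
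\end{proof}

\section{Proofs of Sec.~\ref{sec:spectral}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
We drop the edge indices. Part 1 records properties of $h$. Part 2 reduces \eqref{eq:edge} to a scalar inequality, Part 3 reduces that to the case $S+M=1$, and Part 4 settles this case.

\medskip\noindent\underline{Part 1:}
We have $a-b=(b^2-8b+4)/12\ge0$ for $b\le b_0$, with equality at $b_0$. So $h\ge0$ on $[0,1]$. Moreover, for $s\in[0,1]$,
\begin{equation}\label{eq:h}
2s-3s^2\le h(s)\qquad\text{and}\qquad s(1-s)\le2h(s).
\end{equation}
The first inequality holds because $h(s)-2s+3s^2=3\big(s-\frac{2+b}6\big)^2$. For $s\le3/5$ it implies the second, since then $s(1-s)\le2(2s-3s^2)$. For $s\ge3/5$ we have $\partial h(s)/\partial b=\frac{2+b}6-s<0$. Hence $h(s)\ge b_0(1-s)\ge(1-s)/2$, which again gives the second inequality.

\medskip\noindent\underline{Part 2:}
Flipping spin $j$ changes the signs of $w$, $c$, and $m_j$. If we also change the sign of $z_j$, both sides of \eqref{eq:edge} stay the same. We may therefore assume $z_iz_j\ge0$, with $w$ of either sign. Then
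\[
Q_c(z_i,z_j)\ge\frac{2c^2-2c}{1-c^2}\,z_iz_j=-\frac{2c}{1+c}\,z_iz_j .
\]
Since $h(v_i)=a-b+bm_i^2$ and $a\ge b\ge0$, we also have
\[
h(v_i)z_i^2+h(v_j)z_j^2\ge2(a-b+b|M|)\,z_iz_j .
\]
It thus suffices to prove
\begin{equation}\label{eq:scalar}
\frac c{1+c}\le wS+k\,(a-b+b|M|).
\end{equation}

\medskip\noindent\underline{Part 3:}
Keep $w$ and $c$ fixed. Then \eqref{eq:relation} defines a line in the $(S,M)$-plane, on which
\[
wS=\frac{c-2wcM}{1+c^2}.
\]
At points of this line with $M\le0$, we use $wc>0$ to obtain
\[
wS-\frac c{1+c}\ge\frac c{1+c^2}-\frac c{1+c}=\frac{c^2(1-c)}{(1+c^2)(1+c)}\ge0 .
\]
So \eqref{eq:scalar} holds at all these points.

Now suppose that the given point has $M>0$. Along the line, $S+M$ increases with $M$, with slope $(1-c)^2/(1+c^2)$. Since $S+M\le1$, the given point lies between the point with $M=0$ and the point $(s,1-s)$ determined by
\begin{equation}\label{eq:s}
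c=w\big(s(1-c)^2+2c\big),\qquad\text{that is,}\qquad c\,(1-2w)=ws\,(1-c)^2 .
\end{equation}
Here $s>0$ by \eqref{eq:s}, and $s<1$ because $1-s\ge M>0$. The right-hand side of \eqref{eq:scalar} is affine on this segment. It remains to check the endpoint $(s,1-s)$, where \eqref{eq:scalar} reads
\begin{equation}\label{eq:endpoint}
\frac c{1+c}-ws\le k\,h(s).
\end{equation}

\medskip\noindent\underline{Part 4:}
The first form of \eqref{eq:s} gives $c-ws(1+c)=wc\,(2-3s+cs)$. Substituting the second form for the factor $c$ yields the identity
\begin{equation}\label{eq:identity}
\frac c{1+c}-ws=\frac{w^2}{1-2w}\cdot\frac{(1-c)^2}{1+c}\cdot s\,(2-3s+cs).
\end{equation}

If $w>0$, then $0<c<1$ and the first factor equals $k$. By \eqref{eq:h},
\[
s(2-3s+cs)=(1-c)(2s-3s^2)+2c\,s(1-s)\le(1+3c)\,h(s).
\]
Since $(1-c)^2(1+3c)=1+c-5c^2+3c^3\le1+c$, we obtain \eqref{eq:endpoint}.

If $w<0$, then $-|t|\le c<0$. The last factor in \eqref{eq:identity} satisfies $s(2-3s+cs)\le2s-3s^2\le h(s)$. The middle factor satisfies
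\[
\frac{(1+|c|)^2}{1-|c|}\le\frac{(1+|t|)^2}{(1-|t|)^2}=\frac{1+2|w|}{1-2|w|}.
\]
So the product of the first two factors lies in $(0,k]$. As $h(s)\ge0$, \eqref{eq:endpoint} follows again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa\le3$. Put $a=1/\max\{\kappa,\kappa_0\}\in[1/3,b_0]$ and $b=\sqrt{12a}-2\in[0,b_0]$. Then $a=(2+b)^2/12$ and $b/a=g(\kappa)$. Let $u_i=\sqrt{v_i}z_i$, so that $h(v_i)z_i^2=az_i^2-bu_i^2\ge0$. We sum \eqref{eq:edge} over the edges and use $\sum_jk_{ij}\le1/a$:
\[
Q(m;z)\ge\|z\|^2-u^TWu-\frac1a\sum_i\big(az_i^2-bu_i^2\big)=g(\kappa)\|u\|^2-u^TWu .
\]
By Lemma~\ref{lem:basic}(a), this is the bound on the Hessian. If $\ell\le g(\kappa)$, then $g(\kappa)\ge0$ and hence $\kappa\le3$, so the bound applies and $\FB$ is convex. Uniqueness follows from Lemma~\ref{lem:basic}(d), because LBP fixed points correspond bijectively to stationary points \citep[Theorem~4]{wf11}.
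\end{proof}

\section{Proofs of Sec.~\ref{sec:combined}}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:shares}]
(a) Put $\gamma=c^2/(1-c^2)$. The matrix of the form has nonnegative diagonal entries and determinant
\[
pp'+\gamma\,\omega\,(p+p'-\omega).
\]
This is affine in $\gamma$. It equals $pp'\ge0$ at $\gamma=0$ and is nonnegative at $\gamma=t^2/(1-t^2)$. Both claims follow.

(b) Let $H\succeq0$ be the Hessian of the associated ferromagnet at $m=0$. Its off-diagonal entries are negative on the edges and zero elsewhere. The Perron--Frobenius theorem, applied to each connected component, gives $y>0$ with $Hy\ge0$ entrywise. By \eqref{eq:Q} and \eqref{eq:p}, $(Hy)_i=y_i(1-\sum_jp_{ij})$, so $\sum_jp_{ij}\le1$. Identity \eqref{eq:square} follows by expanding the square.

Suppose that some $p_{ij}$ is negative, and choose such a pair with $y_j$ minimal. Then $y_j<|t_{ij}|y_i$, and \eqref{eq:p} gives $p_{ji}>1$. The shares at $j$ sum to at most one, so $p_{jl}<0$ for some neighbor $l$ of $j$. But then $y_l<y_j$, contrary to minimality.
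\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:combined}]
By (C1) and Lemmas~\ref{lem:basic}(b) and~\ref{lem:shares}(a),
\[
(1-\vartheta_{ij})Q_{c_{ij}}(z_i,z_j)\ge-p_{ij}z_i^2-p_{ji}z_j^2 .
\]
We bound $\vartheta_{ij}Q_{c_{ij}}$ by Lemma~\ref{lem:edge} and use the first part of (C2). With $u_i=\sqrt{v_i}z_i$, this gives
\[
Q(m;z)\ge\sum_i\Big(1-aD_i-\sum_{j\in\nb}p_{ij}\Big)z_i^2+u^T\big(b\diag(D_1,\dots,D_N)-W^\vartheta\big)u .
\]
Both terms are nonnegative by (C2) and (C3).

If $\ell\le g(\kappa)$, take $a,b$ as in the proof of Theorem~\ref{thm:main}, together with $\vartheta_{ij}=1$, $p_{ij}=0$, and $D_i=1/a$. If a sign-blind sufficient condition holds, it also holds for the associated ferromagnet, whose Bethe free energy is therefore convex. The same conclusion follows by a spin flip if the model is unfrustrated and $\FB$ is convex. In both cases, Lemma~\ref{lem:shares}(b) gives a solution with $\vartheta_{ij}=0$ and $D_i=0$.
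\end{proof}

\section{Proofs of Sec.~\ref{sec:discussion}}\label{app:D}

Several proofs use the following test points. For $\varepsilon\in\{\pm1\}^N$ and $s\in(0,1)$, take $m=\sqrt{1-s}\,\varepsilon$ and $z=\varepsilon$. By \eqref{eq:relation}, the numbers $c=\varepsilon_i\varepsilon_jc_{ij}$ and $w=\varepsilon_i\varepsilon_jw_{ij}$ satisfy \eqref{eq:s}. Hence
\[
\Big(\frac{1+c}{1-c}\Big)^2=1+\frac{4ws}{1-2w}.
\]
The edge contributes $-2c/(1+c)$ to $Q$, so
\begin{equation}\label{eq:test}
Q(m;\varepsilon)=N-2\sum_{(i,j)\in\E}f(\varepsilon_i\varepsilon_jw_{ij},s),\qquad
f(w,s)=\frac12-\frac12\sqrt{\frac{1-2w}{1-2w(1-2s)}} .
\end{equation}
We have $f(0,s)=0$ and
\begin{equation}\label{eq:fprime}
\partial_wf=s\,(1-2w)^{-1/2}\big(1-2w(1-2s)\big)^{-3/2}.
\end{equation}
In particular,
\begin{equation}\label{eq:taylor}
f(w,s)=sw+(2s-3s^2)w^2+O(|w|^3)\qquad\text{as }w\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
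At $m=0$ we have $c=t$ on every edge. From $2|zz'|\le z^2+z'^2$ we get
\[
Q_t(z,z')+2wzz'\le\Big(\frac{|t|}{1-|t|}-\frac{|t|}{1+t^2}\Big)(z^2+z'^2)=(1-t^2)\,k\,(z^2+z'^2).
\]
Thus $0\le Q(0;z)\le(1+\kappa)\|z\|^2-z^TWz$ for all $z$, which gives $\ell\le1+\kappa$.

For $s=1/3$, \eqref{eq:fprime} shows that the power series of $f$ in $w$ converges for $|w|<1/2$ and has nonnegative coefficients. Its quadratic coefficient is $1/3$, so $f(w,\frac13)+f(-w,\frac13)\ge\frac23w^2$. Averaging \eqref{eq:test} over all $\varepsilon\in\{\pm1\}^N$ gives
\[
0\le N-\frac23\sum_{(i,j)\in\E}w_{ij}^2=N\Big(1-\frac{\bar\kappa}3\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Let $w=\frac12\tanh(2\beta)$. Then $\ell=w\lmax(J)$, $\kappa=dw^2/(1-2w)$, and $\bar\kappa=dw^2$. If $w\Lambda\le1$, then $\ell\le1$ and
\[
\kappa\le\frac d{4(d-1)}\cdot\frac1{1-1/\sqrt{d-1}}\le\frac38(2+\sqrt2)<\kappa_0 ,
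\]
so Theorem~\ref{thm:main} applies.

Conversely, let $\FB$ be convex. Theorem~\ref{thm:necessary} gives $w\le\sqrt{3/d}$, so $2w\sqrt{d-1}\le2\sqrt3$. If $d\le27$, then $\ell\le wd\le9$. If $d>27$, then $w<1/3$, so $\kappa\le9$ and $\ell\le1+\kappa\le10$. In both cases $w\Lambda\le10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $|w_{ij}-\beta J_{ij}|\le\frac43|\beta J_{ij}|^3$, the absolute row sums of $W-\beta J$ tend to zero along a diffuse sequence. Hence, uniformly for bounded $\beta$,
\begin{equation}\label{eq:limits}
\ell\to\beta\lambda,\qquad\kappa\to\beta^2\sigma^2,\qquad\bar\kappa\to\beta^2\bar\sigma^2 .
\end{equation}
The function $g$ is continuous and nonincreasing. The difference $g(\beta^2\sigma^2)-\beta\lambda$ is therefore nonincreasing in $\beta$; it is positive for $\beta<\beta^*$ and negative for $\beta>\beta^*$. Now (a) follows from \eqref{eq:limits} and Theorem~\ref{thm:main}. Part (c) follows from \eqref{eq:limits} and Theorem~\ref{thm:necessary}, since for $\lambda>2\sigma$ the polynomial $1-\lambda\beta+\sigma^2\beta^2$ turns negative at $\beta=2/(\lambda+\sqrt{\lambda^2-4\sigma^2})$.

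For (b), arrange $N=n^2$ nodes in an $n\times n$ array, with $n$ even. Couple any two nodes in the same row by $\lambda/n$, and any two nodes in the same column by $-\sigma/\sqrt n$. The matrix $J$ is a Kronecker sum, so
\[
\lmax(J)=\lambda\,\frac{n-1}n+\frac\sigma{\sqrt n}.
\]
This eigenvalue has the eigenvector $\varepsilon$ that equals $(-1)^r$ on row $r$. The sequence is diffuse with parameters $(\lambda,\sigma,\sigma)$.

Fix $\beta>\beta^*$, so that $\beta\lambda>g(\beta^2\sigma^2)$. By (a), it suffices to show that $\FB$ is not convex at $\beta$ for large $n$.

\underline{Case 1:} $\beta^2\sigma^2\le\kappa_0$. Then $\beta\lambda>1$. On the subgraph induced by one row, $\ell\to\beta\lambda$ and $\kappa\to0$. Theorem~\ref{thm:necessary} and Lemma~\ref{lem:basic}(c) exclude convexity.

\underline{Case 2:} $\beta^2\sigma^2>\kappa_0$. Use \eqref{eq:test} with the eigenvector $\varepsilon$ and $s=1/(\sqrt3\beta\sigma)<1$. By \eqref{eq:taylor},
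\[
\frac{Q(m;\varepsilon)}N\to1-\beta\lambda s-\beta^2\sigma^2(2s-3s^2)=s\big(g(\beta^2\sigma^2)-\beta\lambda\big)<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For every $\delta>0$, it is NP-hard to approximate the independence number $\nu$ of a graph $\Gamma$ on $n$ vertices within a factor $n^{1-\delta}$ \citep{zuckerman}. From $\Gamma$ we construct a model on $N=n^8+1$ nodes such that, for all large $n$,
\begin{equation}\label{eq:gap}
\frac1{2\nu^2}\le\beta_c\le\frac2{\nu^2}.
\end{equation}
A number in $[N^{-1/5}\beta_c,\beta_c]$ then determines $\nu$ within a factor $2N^{1/10}=O(n^{4/5})$, which proves the theorem. All implied constants below are absolute.

\medskip\noindent\underline{Part 1: Construction.}
In the manner of \citet{ms}, we encode $\nu$ by a quadratic form on nonnegative vectors. Let $C_{rs}=-n$ if $r,s$ are adjacent in $\Gamma$, and let $C_{rs}=1$ otherwise, including $r=s$. Then $\|C\|\le n^2$ and
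\begin{equation}\label{eq:C}
\pi^TC\pi\le\nu^2\qquad\text{for all }\pi\in[0,1]^n .
\end{equation}
Indeed, the form is convex in each coordinate, so its maximum is attained at the indicator of a set. If this set contained two adjacent vertices, deleting one of them would increase the form by at least $2n-2(n-2)-1>0$. So the set is independent.

Let $L=n^7$. The model has a hub $0$ and blocks $V_1,\dots,V_n$ of $L$ nodes each. Put $J_{0i}=n^3$ for all $i\ne0$. For distinct nodes $i\in V_r$ and $j\in V_s$, put $J_{ij}=C_{rs}/L^2$.

\medskip\noindent\underline{Part 2: Lower bound.}
Let $\beta\le1/(2\nu^2)$, and let $m$ and $z$ be arbitrary. From here on, $i$ and $j$ range over the block nodes. Put $y_i=z_i-c_{0i}z_0$ and $R^2=z_0^2+\|y\|^2$. The identity
\begin{equation}\label{eq:leaf}
z^2+Q_c(z,z')=\frac{(z-cz')^2}{1-c^2}
\end{equation}
gives $Q(m;z)\ge R^2+\sum_{i<j}Q_{c_{ij}}(z_i,z_j)$.

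We have $|\beta J_{ij}|\le n^{-13}$, so $k_{ij}+|w_{ij}-\beta J_{ij}|=O(n^{-26})$. We also have $\sum_iz_i^2\le2n^8R^2$. With $u_i=\sqrt{v_i}z_i$, Lemma~\ref{lem:edge} for $b=0$ therefore yields
\[
\sum_{i<j}Q_{c_{ij}}(z_i,z_j)\ge-\beta\sum_{i\ne j}J_{ij}u_iu_j-O(n^{-10})R^2 .
\]
Let $\bar u\in\mathbb R^n$ be the vector of block averages of $u$. Since $C_{rr}>0$, we have $\sum_{i\ne j}J_{ij}u_iu_j\le\bar u^TC\bar u$. The hub couplings are positive, so $\sqrt{v_i}\,c_{0i}\in(0,1)$. Hence $\bar u=z_0\pi+e$ with $\pi\in[0,1]^n$ and $\|e\|\le n^{-7/2}\|y\|$. By \eqref{eq:C},
\[
\bar u^TC\bar u\le\nu^2z_0^2+2n^{-1}|z_0|\,\|y\|+n^{-5}\|y\|^2\le(\nu^2+2/n)R^2 .
\]
Altogether $Q(m;z)\ge(\frac12-O(1/n))R^2\ge0$ for large $n$.

\medskip\noindent\underline{Part 3: Upper bound.}
Let $\beta=2/\nu^2$. Consider the subgraph induced by the hub and the blocks of a maximum independent set. Put $t_0=\tanh(\beta n^3)\ge\tanh(2n)$ and $t=\tanh(\beta/L^2)$. Take $m=0$, $z_0=1$, and $z_i=t_0$. By \eqref{eq:leaf},
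\[
Q(0;z)=1-\nu L(\nu L-1)\,t_0^2\,\frac t{1+t}=-1+o(1).
\]
With Lemma~\ref{lem:basic}(c), this completes the proof of \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conj}]
(a) By Lemma~\ref{lem:shares}(b) and Theorem~\ref{thm:combined}, convexity for $|J|$ implies convexity for $J$ at the same $\beta$. This gives the inequality. For unfrustrated models, a spin flip gives equality.

Now let the model be connected and frustrated, with $\beta_0=\beta_c(|J|)<\infty$. By \eqref{eq:leaf}, deleting a node of degree one affects convexity for neither $J$ nor $|J|$. So we may assume that all degrees are at least two. By continuity, Lemma~\ref{lem:shares}(b) applies at $\beta_0$.

The resulting shares are all positive. Otherwise, choose $p_{ij}=0$ with $y_j$ minimal. Then $p_{ji}=1$ by \eqref{eq:p}, so $p_{jl}=0$ for another neighbor $l$ of $j$. This gives $y_l<y_j$, a contradiction.

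At $\beta_0$, consider the form \eqref{eq:Q} with $c_{ij}=\rho_{ij}t_{ij}$ for arbitrary $\rho\in[0,1]^{\E}$. It is at least
\[
\sum_{(i,j)\in\E}\big(Q_{c_{ij}}(z_i,z_j)+p_{ij}z_i^2+p_{ji}z_j^2\big).
\]
By Lemma~\ref{lem:shares}(a) and \eqref{eq:square}, each term is nonnegative, and it vanishes only if $z_i=z_j=0$ or $J_{ij}z_iz_j>0$. If all terms vanished at some $z\ne0$, connectivity would give $J_{ij}z_iz_j>0$ on every edge. This is impossible in a frustrated model. So the form is positive on the compact set $\{(\rho,z):\|z\|=1\}$, and it remains positive there for all $\beta$ near $\beta_0$. By Lemma~\ref{lem:basic}(a) and (b), $\beta_c(J)>\beta_0$.

(b) All edges share one symmetric, strictly convex function $\Phi$. Let $\psi(\mu,\mu')=\Phi(\mu,\mu')-\phi(\mu)-\phi(\mu')$. The coefficient of $z^2$ in $Q_c$ is nonnegative, so $\partial_1\psi$ is nondecreasing in its first argument. For any $j\ne i$,
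\[
\partial_iF(m)=\partial_1\Phi(m_i,m_j)+\sum_{l\ne i,j}\partial_1\psi(m_i,m_l).
\]
Suppose that $m_i>m_j$. Strict monotonicity of $\nabla\Phi$ between the points $(m_i,m_j)$ and $(m_j,m_i)$ gives $\partial_1\Phi(m_i,m_j)>\partial_1\Phi(m_j,m_i)$. Hence $\partial_iF(m)>\partial_jF(m)$. Every stationary point thus lies on the diagonal $m_1=\dots=m_N$. All $c_{ij}$ are negative, so
\[
Q(m;\mathbf1)=N-2\sum_{(i,j)\in\E}\frac{c_{ij}}{1+c_{ij}}>0,
\]
and $F$ is strictly convex along the diagonal. The minimizer from Lemma~\ref{lem:basic}(d) is therefore the only stationary point.

To see that convexity fails, pass to five nodes by Lemma~\ref{lem:basic}(c). Use \eqref{eq:test} with $\varepsilon=(1,1,-1,-1,-1)$ and $s=19/100$. As $\beta\to\infty$, we have $w=\frac12\tanh(2\beta)\to\frac12$ and
\[
Q(m;\varepsilon)=5-12f(w,s)-8f(-w,s)\ \to\ 5-6+\tfrac49<0 .\qedhere
\]
\end{proof}

\end{document}
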